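# Exact Model Counting Without the Variable Order, and Lifted Inference Without the Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact model counting is easy once a formula has been compiled into a small *OBDD*, *SDD* or *structured d-DNNF*, but choosing the best variable order is NP-hard. We show that for monotone formulas no order has to be chosen. One randomized algorithm computes the exact probability of any monotone DNF or CNF formula in time quasipolynomial in its length and in the size $S$ of its smallest representation of these kinds. For $k$-DNF formulas on $n$ variables the time is $n^{O(k\log S)}$. For arbitrary formulas we match, up to a quasipolynomial, clause-by-clause compilation with optimal reordering after every step. The algorithm never builds the representation. It stores low-order derivatives of the probability polynomial at a random point and recovers the others by matrix completion. Finally, we give a deterministic algorithm that sees only a Boolean formula, yet runs in polynomial time on the lineages of every safe union of conjunctive queries. Thus every such query that is tractable for lifted inference in probabilistic databases is also tractable for grounded inference.

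## 1 Introduction

Model counting asks for the number of satisfying assignments of a Boolean formula or, more generally, for its probability when the variables are independent. The problem is #P-hard even for monotone 2-DNF formulas. Exact algorithms succeed on particular inputs by building, explicitly or implicitly, a representation on which counting is easy.

Beame, Li, Roy and Suciu [Beame et al., 2013] distinguished two costs of this approach: the size of the representation, and the extra time spent searching for it. They proved exponential lower bounds on the first cost for monotone $k$-DNF formulas. They observed that the second can be exponential on unsatisfiable formulas, and left open how large it is on the monotone formulas that arise in databases. In a sequel [Beame et al., 2014] they showed that existing counters take exponential time on the formulas generated by certain database queries, although an algorithm that is told the query needs only polynomial time.

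Both issues concern structure that makes counting easy but is hidden from the algorithm. In this paper we prove upper bounds for both. If a monotone formula has a small representation under *some* variable order or variable tree, we count its models in quasipolynomial time. If it comes from *some* tractable union of conjunctive queries, we count its models in polynomial time. In each case the algorithm receives only the formula and the probabilities.

**Representations** OBDDs [Bryant, 1986], SDDs [Darwiche, 2011] and structured d-DNNFs [Pipatsrisawat and Darwiche, 2008] follow a fixed binary tree over the variables, called a *vtree*. The choice of vtree can change their size exponentially. Optimizing the order of an OBDD is NP-hard [Bollig and Wegener, 1996], even within a constant factor [Sieling, 2002]. Hardness is also known for the algebraic analogue [Ramya and Shastri, 2025] and for related graph widths [Bergougnoux et al., 2025].

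The closest earlier algorithm is that of [Bergougnoux et al., 2023]. It solves the independent set problem on graphs of sim-width $t$ in time $n^{O(t\log^2 n)}$ without a decomposition, and its branching tree can also be used to count. An induced matching of size $t$ across a cut forces a structured representation to have size $2^{\Omega(t)}$. Their algorithm therefore counts monotone 2-DNF formulas in time $n^{O(\log S\log^2 n)}$. We obtain $n^{O(\log S)}$ in that case, and a quasipolynomial bound for terms of every length.

**Probabilistic Databases** Evaluating a union of conjunctive queries (UCQ) on a probabilistic database amounts to computing the probability of a monotone DNF formula, its *lineage*. Every UCQ is either #P-hard or *safe*, and safe queries are evaluated in polynomial time by *lifted inference*, which manipulates the query expression [Dalvi and Suciu, 2012]. *Grounded inference* uses the lineage alone. It was known to succeed in special cases, such as read-once lineages [Sen et al., 2010], and was widely believed to be weaker in general (see [Beame et al., 2014]). We show that a single grounded algorithm handles every safe UCQ in polynomial time. Its output is a checkable arithmetic formula of linear size. This formula uses signed sums, so our result does not decide whether safe queries have small deterministic decomposable Boolean circuits [Monet, 2020, Wilhelm, 2026].

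**Techniques** We draw on several ideas from algebraic complexity. Low-order derivatives at a generic point are known to capture a small ordered branching program, and this is used in identity testing [Agrawal et al., 2013, Forbes et al., 2014]. Such programs can be learned when the order is given [Beimel et al., 2000]. Recovering a polynomial from an equation among its derivatives appears in [Guo et al., 2019], and avoiding division by zero with power series goes back to [Strassen, 1973]. Alternating learning with self-reduction is the strategy of [Impagliazzo and Wigderson, 2001]. Our treatment of safe queries separates a sum of products into clusters, as in circuit reconstruction [Karnin and Shpilka, 2009, Bhargava et al., 2020]. Those reconstruction algorithms assume that the polynomial can be evaluated, which in our setting is the problem to be solved.

Section 2 fixes notation. Section 3 states the two counting theorems and their consequences, and Sections 4 and 5 prove them. Section 6 treats safe queries, and Section 7 lists open problems.

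## 2 Polynomials and Structured Representations

**Polynomials.** Let $\Phi$ be a formula over $X_1,\ldots,X_n$. We write $g_\Phi(x_1,\ldots,x_n)$ for the multilinear polynomial that agrees with $\neg\Phi$ on $\{0,1\}^n$. It has integer coefficients, and if $X_i$ is true with probability $p_i$ then
$$\Pr[\Phi]=1-g_\Phi(p_1,\ldots,p_n).$$
For $P\subseteq[n]$, let $x_P=\prod_{i\in P}x_i$, and let $\partial_Pf$ be the derivative of $f$ taken once in each variable of $P$. A *restriction* $\Phi[\theta]$ replaces some variables by constants.

We state our results for DNF formulas. Negating a CNF formula gives a DNF formula, and complementing the variables as well preserves monotonicity.

**Rank.** A *vtree* is a rooted binary tree whose leaves are the variables. Each node determines the set $U$ of variables below it. The rank of a multilinear polynomial $f$ at that node is the least $w$ such that
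$$f=\sum_{i=1}^{w}a_ib_i,$$
where the $a_i$ are multilinear in the variables of $U$ and the $b_i$ in the remaining variables. Equivalently, it is the rank of the matrix of Boolean evaluations of $f$, with rows indexed by assignments to $U$ and columns by assignments to the rest.

Let $\mathrm{rk}(f)$ be the minimum, over all vtrees, of the largest rank at a node. Let $\mathrm{rk}(\Phi)=\mathrm{rk}(g_\Phi)$, computed over $\mathbb Q$. Reduction modulo a prime does not increase it.

**Proposition 2.1.** *If $\Gamma$ is a disjunction of $j$ restrictions of $\Phi$, then $\mathrm{rk}(\Gamma)\le \mathrm{rk}(\Phi)^j$.*

*Proof.* Use an optimal vtree for $\Phi$. At each node, a restriction only selects and repeats rows and columns of the matrix. The matrix of $\neg\Gamma$ is the entrywise product of $j$ such matrices, and rank is submultiplicative under entrywise products. □

**Structured representations.** We need just one fact about these [Bova et al., 2016]. Suppose a function has a structured DNNF of size $S$. Then at each node of the vtree its satisfying assignments are a union of at most $S$ combinatorial rectangles, and the rectangles are disjoint if the circuit is deterministic. OBDDs and SDDs translate into structured d-DNNFs of linear size. Hence an OBDD, SDD or structured d-DNNF of size $S$, for either $\Phi$ or $\neg\Phi$, gives $\mathrm{rk}(\Phi)=O(S)$.

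## 3 Main Results

The input is a DNF formula $\Phi=T_1\vee\dots\vee T_m$ on $n$ variables, together with rational probabilities. Its total length in bits is $N$. Logarithms are to base 2, and we assume $n,m,w\ge2$. We say that a randomized algorithm *counts $\Phi$ in time $t$* if, with probability at least $1-2^{-n}$, it outputs the exact value of $\Pr[\Phi]$ within $t\cdot N^{O(1)}$ steps. Our algorithms are given neither a vtree nor a bound on the rank.

The first result applies to all DNF formulas.

**Theorem 3.1.** *There is an algorithm that counts $\Phi$ in time $n^{O(\log w)}$ whenever $\mathrm{rk}(T_1\vee\dots\vee T_i)\le w$ for every $i\le m$.*

Each prefix may use a different vtree. The theorem therefore competes with a compiler that adds one term or clause at a time and is given an optimal vtree for free after every step. The proof is in Section 4.

For monotone formulas we can drop the condition on the prefixes, so that only the Boolean function matters.

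**Theorem 3.2.** *There is an algorithm that counts every monotone DNF formula $\Phi$ with $\mathrm{rk}(\Phi)\le w$ in time $n^{O(\kappa\log w)}$. Here $\kappa=\min(k,\log m)$, and $k$ is the largest number of variables in a term.*

The proof is in Section 5. For general formulas such a bound would give a randomized quasipolynomial algorithm for 3-SAT, since every tautology has rank 0. We now give some applications.

**Counting without compiling** Since a small structured representation bounds the rank, we get the following at once.

**Corollary 3.3.** *If a monotone DNF formula or its negation has an OBDD, SDD or structured d-DNNF of size $S$, then the formula can be counted in time $n^{O(\log m\log S)}$. For monotone $k$-DNF formulas the time is $n^{O(k\log S)}$.*

In particular, for any fixed UCQ, safe or not, we evaluate the query in quasipolynomial time on every family of databases where its lineage has polynomial-size OBDDs or SDDs.

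**Dropping determinism** A structured DNNF that is not deterministic does not support exact counting in general. For monotone CNF formulas, its existence is nevertheless enough.

**Corollary 3.4.** *If a monotone CNF formula with $m$ clauses has a structured DNNF of size $S$, then it can be counted in time $n^{O(\log^2m\log S)}$.*

*Proof.* At each vtree node the satisfying assignments are covered by $S$ rectangles. The falsifying assignments are covered by $m$ rectangles, one for each clause. By [Aho et al., 1983], such a matrix has a deterministic protocol using $O(\log S\log m)$ bits, so its rank is $2^{O(\log S\log m)}$. Apply Theorem 3.2. □

**Structural #SAT without a decomposition** A CNF formula has *ps-width* at most $t$ if there is a binary tree on its variables and clauses with the following property. For each cut of the tree, the assignments to the variables on either side satisfy at most $t$ distinct sets of clauses on the other side. Given such a tree, models can be counted in time polynomial in $N$ and $t$ [Sæther et al., 2015]. We do not need the tree.

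**Corollary 3.5.** *Every CNF formula of ps-width $t\geq 2$ can be counted in time $n^{O(\log t)}$.*

*Proof.* Fix a cut and any subset of the clauses. Group the models of that subset by the two sets of clauses that they satisfy across the cut. There are at most $t^2$ groups, and each is a rectangle. Apply Theorem 3.1 to the negated formula. □

## 4 Counting with Derivatives

### 4.1 Main Ideas

Adding a term to a formula changes its polynomial in a simple way. Let $T$ be a consistent term, let $\mu_T$ be its indicator polynomial, and let $\theta_T$ be the assignment to its variables that satisfies it. Then
$$g_{\Gamma\vee T}=g_\Gamma-\mu_T\cdot g_\Gamma[\theta_T].\tag{1}$$
One evaluation of the new polynomial thus costs two evaluations of the old one. To stop this cost from doubling at every step, we compress the polynomial after each step into a data structure that we call a *sketch*.

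As an example, take $f=\prod_i(1-x_i)$. It satisfies $f\cdot\partial_{\{i,j\}}f=\partial_if\cdot\partial_jf$, so its value and first derivatives at a point give its second derivatives there. Because $f$ is multilinear, these tell us exactly how the value and first derivatives change when one coordinate changes. We can therefore move through the whole space, one coordinate at a time, while storing only $n+1$ numbers.

The same works whenever the rank is at most $w$. Any set $P$ of more than $3\log w$ variables has a split for which the matrix of derivatives is rank deficient, and this determines $\partial_Pf$ from derivatives of lower order. We find such a split by trying all subsets of $P$. The splits chosen for different sets need not come from a common vtree, which is why we never face the problem of finding one.

### 4.2 The Construction of Sketches

Let $f$ be a multilinear polynomial over a prime field $\mathbb F_q$. For disjoint nonempty sets $A,B\subseteq[n]$, define the matrix of polynomials
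$$M_{A,B}[I,J]=\partial_{I\cup J}f\qquad(I\subseteq A,\ J\subseteq B).$$
Let $M^-_{A,B}$ be the result of deleting row $A$ and column $B$. We call $(A,B)$ a *good split* of $A\cup B$ if these two matrices have the same rank over the field $\mathbb F_q(x)$ of rational functions.

Suppose the split is good. Write $M=M_{A,B}$, and let $M[R,C]$ be a largest nonsingular submatrix of $M^-_{A,B}$. Bordering it with row $A$ and column $B$ gives a singular matrix, so
$$\partial_{A\cup B}f=M[A,C]\;M[R,C]^{-1}\;M[R,B].\tag{2}$$
Every entry on the right is a derivative with respect to a proper subset of $A\cup B$. If the rank is 0, the right side is 0.

A *sketch of order $\ell$* for $f$ consists of:

1. a point $a\in\mathbb F_q^n$;
2. the values $\partial_Qf(a)$ for all $|Q|<\ell$;
3. for every set $P$ of size $\ell$, a good split of $P$ and sets $R,C$ as above, such that $M[R,C]$ remains nonsingular at $a$.

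For $\ell=n+1$ the third item is empty, so a sketch always exists.

To build a sketch from a procedure that evaluates $f$, choose $a$ uniformly at random and try $\ell=2,3,\ldots$ in turn. Compute all derivatives of order at most $\ell$ at $a$ using
$$\partial_Qf(a)=\sum_{I\subseteq Q}(-1)^{|Q\setminus I|}f(a+\mathbf 1_I),$$
where $\mathbf 1_I$ is the indicator vector of $I$. For each $P$ of size $\ell$, look for a split such that $M_{A,B}(a)$ and $M^-_{A,B}(a)$ have equal rank, and record a largest nonsingular submatrix of the latter. Stop at the first $\ell$ for which every $P$ has such a split.

### 4.3 Proof of Theorem 3.1

The proof rests on three lemmas.

**Lemma 4.1.** *If $\mathrm{rk}(f)\le w$, then every set $P$ with $|P|>3\log w$ has a good split.*

**Lemma 4.2.** *If $\mathrm{rk}(f)\le w$, then with probability at least $1-2n6^n/q$ the construction returns a sketch for $f$ of order $O(\log w)$, using $n^{O(\log w)}$ evaluations of $f$ and field operations.*

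**Lemma 4.3.** *Given a sketch of order $\ell$ for $f$, we can evaluate $f$ at any point of $\mathbb F_q^n$, deterministically, with $n^{O(\ell)}$ field operations.*

*Proof of Lemma 4.1.* Descend from the root of an optimal vtree, always moving to the child that contains more elements of $P$. Stop at the first node whose set $U$ contains at most $2|P|/3$ of them. Then $A=P\cap U$ and $B=P\setminus U$ each have at least $|P|/3>\log w$ elements. We show that $(A,B)$ is good.

Write $f=\langle u,v\rangle$, where $u$ is a vector of $w$ multilinear polynomials on $U$ and $v$ is such a vector on the remaining variables. Then
$$M_{A,B}[I,J]=\langle\partial_Iu,\partial_Jv\rangle.$$
Let $\mathbb K$ be the field of rational functions in the variables outside $A$, and expand $u=\sum_{I\subseteq A}x_Iu_I$ with $u_I\in\mathbb K^w$. Since $2^{|A|}>w$, there are $\gamma_I\in\mathbb K$, not all zero, with $\sum_I\gamma_Iu_I=0$. Taylor's formula gives
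$$u_I=\sum_{I\subseteq I'\subseteq A}(-1)^{|I'\setminus I|}\,x_{I'\setminus I}\,\partial_{I'}u .$$
Substituting this produces a linear relation among the vectors $\partial_{I'}u$. The coefficient of $\partial_Au$ in that relation is
$$\sum_{I\subseteq A}(-1)^{|A\setminus I|}\,\gamma_I\,x_{A\setminus I}.$$
It is nonzero, because the monomials $x_{A\setminus I}$ are linearly independent over $\mathbb K$.

Hence row $A$ of $M_{A,B}$ is a combination of the other rows. By symmetry, column $B$ is a combination of the other columns, and this remains true after row $A$ is deleted. Neither deletion changes the rank. □

*Proof of Lemma 4.2.* There are at most $3^n$ pairs $(A,B)$. For each of the matrices $M_{A,B}$ and $M^-_{A,B}$, fix a nonzero minor of largest size. Its degree is at most $n2^n$. By the Schwartz–Zippel lemma, the probability that any of these minors vanishes at $a$ is at most $2n6^n/q$.

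If none vanishes, every rank computed at $a$ equals the corresponding rank over $\mathbb F_q(x)$. The test then accepts exactly the good splits, and each recorded submatrix is a largest nonsingular one over $\mathbb F_q(x)$. So the output is a sketch. By Lemma 4.1 the construction stops at some $\ell\le3\log w+1$. It examines $n^{O(\ell)}$ sets and spends $2^{O(\ell)}$ evaluations and operations on each. □

*Proof of Lemma 4.3.* Let $b$ be the target point. We work in the ring $\mathcal R=\mathbb F_q[z]/(z^{n+1})$. For $0\le i\le n$, let $a^{(i)}\in\mathcal R^n$ agree with $a+z(b-a)$ in the first $i$ coordinates and with $a$ in the rest. We compute $\partial_Qf(a^{(i)})$ for all $|Q|<\ell$ by induction on $i$. For $i=0$ these values are stored in the sketch.

Suppose we have them at $a^{(i-1)}$. After clearing its denominator, (2) is a polynomial identity, so it holds at $a^{(i-1)}$. The determinant of $M[R,C]$ at that point has constant term $\det M[R,C](a)\ne0$, and is therefore a unit of $\mathcal R$. Thus (2) gives every derivative of order $\ell$ at $a^{(i-1)}$. By multilinearity,
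$$\partial_Qf(a^{(i)})=\partial_Qf(a^{(i-1)})+z(b_i-a_i)\,\partial_{Q\cup\{i\}}f(a^{(i-1)})\qquad(i\notin Q),$$
and the value does not change when $i\in Q$.

After $n$ steps we have $f(a+z(b-a))$ modulo $z^{n+1}$. This polynomial has degree at most $n$, so we know it exactly. Setting $z=1$ gives $f(b)$. □

*Proof of Theorem 3.1.* Let $D$ be the product of the denominators of the probabilities. Choose a prime $q>mD2^{10n}$ with $O(N)$ bits, and work modulo $q$. Let $f_i=g_{T_1\vee\dots\vee T_i}$, so that $f_0=1$.

Start with a sketch for $f_0$. Given a sketch for $f_{i-1}$, equation (1) and Lemma 4.3 let us evaluate $f_i$, and Lemma 4.2 then builds a sketch for $f_i$. The new sketch does not refer to the old one, so each of the $m$ steps costs $n^{O(\log w)}$ field operations. The total failure probability is at most $2n6^n(m+1)/q<2^{-n}$.

The last sketch gives $D\cdot g_\Phi(p_1,\ldots,p_n)$ modulo $q$. This number is an integer between $0$ and $D<q$, so we recover it exactly. □

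## 5 Monotone DNFs

We now prove Theorem 3.2. We cannot add the terms in an arbitrary order. The disjunction of all terms $X_iX_j$ has rank at most 2, yet every monotone 2-DNF formula without unit terms is a subformula of it. Instead we arrange for every intermediate formula to be a disjunction of a few restrictions of $\Phi$.

The procedure $\mathrm{Add}(\Gamma,\Lambda)$ receives a sketch for $g_\Gamma$ and a list $\Lambda$ of monotone terms. It returns a sketch for $g_{\Gamma\vee\Lambda}$. The cases where $\Lambda$ is empty or contains the empty term are immediate.

Otherwise, pick a variable $Y$ that occurs in $\Lambda$. Let $\Lambda_0$ list the terms without $Y$, and let $\Lambda_1$ list the other terms with $Y$ removed. Take one of the following steps.

**Light step:** Call $\mathrm{Add}(\Gamma,\Lambda_0)$ to obtain $\Gamma'=\Gamma\vee\Lambda_0$. Set $\Delta_0=\Gamma'[Y=0]$, and obtain $\Delta_1$ from $\mathrm{Add}(\Gamma'[Y=1],\Lambda_1)$.

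**Heavy step:** Obtain $\Delta_0$ from $\mathrm{Add}(\Gamma[Y=0],\Lambda_0)$, and $\Delta_1$ from $\mathrm{Add}(\Gamma[Y=1],\Lambda_0\cup\Lambda_1)$.

In both cases $\Delta_b=(\Gamma\vee\Lambda)[Y=b]$, so we return a sketch for $(1-y)g_{\Delta_0}+y\,g_{\Delta_1}$. Each call builds at most three sketches. The evaluations needed to build them come from sketches already in hand.

The algorithm is $\mathrm{Add}(\texttt{false},\Phi)$. If $k\le\log m$, it always takes the light step. Otherwise it takes the light step exactly when $|\Lambda_1|\le|\Lambda|/2$.

The initial call has *level* 0. The second call of a light step increases the level by one, and all other calls keep it unchanged.

**Lemma 5.1.** *In a call $\mathrm{Add}(\Gamma,\Lambda)$ of level $j$:*

1. *$\Gamma$ is a disjunction of at most $j$ restrictions of $\Phi$;*
2. *some restriction $\Psi$ of $\Phi$ is equivalent to $\Lambda\vee E$, where $E$ is monotone and implies $\Gamma$.*

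*Consequently the result $\Gamma\vee\Lambda\equiv\Gamma\vee\Psi$ is a disjunction of at most $j+1$ restrictions of $\Phi$.*

*Proof.* For the initial call take $\Psi=\Phi$ and $E=\texttt{false}$. For the two calls of a heavy step, restrict $\Gamma$, $\Psi$ and $E$ by $Y=0$ and by $Y=1$.

For the first call of a light step, use $\Psi[Y=0]\equiv\Lambda_0\vee E[Y=0]$. By monotonicity $E[Y=0]$ implies $E$, and hence implies $\Gamma$. It follows that $\Gamma'\equiv\Gamma\vee\Psi[Y=0]$, a disjunction of at most $j+1$ restrictions.

For the second call, use $\Psi[Y=1]\equiv\Lambda_1\vee(\Lambda_0\vee E[Y=1])$. The formula in parentheses implies $\Gamma'[Y=1]$. □

*Proof of Theorem 3.2.* Suppose first that $k\le\log m$. Each increase in level shortens every term of the list, so the level is at most $k$. The recursion has depth at most $n$, and each call partitions its list between its two children. There are therefore $O(nm)$ calls.

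Now suppose that $k>\log m$. Each increase in level at least halves the list and leaves it nonempty, so the level is at most $\log m$. In every step, one of the two calls receives at most half of the list. A path in the recursion tree has length at most $n$ and contains at most $\log m+1$ such calls. There are therefore $n^{O(\log m)}$ calls.

In both cases, Lemma 5.1 and Proposition 2.1 show that every polynomial we sketch has rank at most $w^{\kappa+1}$. By Lemmas 4.2 and 4.3, the total cost is $n^{O(\kappa\log w)}N^{O(1)}$. Choose $q$ and recover the probability as in Theorem 3.1. Fewer than $6\cdot2^n$ sketches are built, so the failure probability is at most $12n\cdot12^n/q<2^{-n}$. □

## 6 Upper Bounds in Probabilistic Databases

A *UCQ* is a disjunction of existentially quantified conjunctions of relational atoms. A *probabilistic database* contains each of its tuples independently with a given probability. The *lineage* of a query has one variable for each tuple, and one term for each way of satisfying a disjunct of the query. For a fixed query it is a monotone DNF formula of polynomial size.

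Some safe queries require structured d-DNNFs of exponential size [Bova and Szeider, 2017], so Corollary 3.3 does not cover them. This section proves the following.

**Theorem 6.1.** *There is a deterministic algorithm that takes only a monotone DNF formula $\Phi$ and outputs an arithmetic formula for $\Pr[\Phi]$ in terms of $p_1,\ldots,p_n$. For every safe UCQ $Q$, on the lineages of $Q$ over all databases, the algorithm runs in polynomial time and its output has size $O(n)$.*

The constants and the exponent depend on $Q$, but the algorithm does not. If $\mathsf{FP}\ne\#\mathsf P$, it is thus polynomial on every UCQ for which any algorithm is.

In this section all formulas are monotone, and a *term* means a prime implicant. We identify an assignment with its set of true variables, and polynomials have rational coefficients.

### 6.1 Plans

We first describe lifted inference without mentioning queries.

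**Definition 6.2.** An *$(s,d)$-plan* for $\Phi$ is a tree of depth at most $d$. Each node $u$ has a monotone formula $\Phi_u$ and a *scope* $V_u$ containing its variables, and the formula at the root is $\Phi$. An *atomic* node has no children and $|V_u|\le1$. The children of any other node $u$ have scopes inside $V_u$, and are divided into at most $s$ possibly empty groups $C_j$. The scopes within each group are pairwise disjoint, and
$$g_{\Phi_u}=\sum_jc_j\prod_{v\in C_j}g_{\Phi_v}\qquad(c_j\in\mathbb Q).\tag{3}$$

Each product in (3) is the polynomial of the disjunction of its group. We use three simple properties of $(s,d)$-plans.

* Restricting all formulas and scopes gives an $(s,d)$-plan for any restriction of $\Phi$. In particular, we can delete variables on which $\Phi$ does not depend.
* Each variable lies in at most $1+s+\dots+s^d$ scopes.
* Every term of every $\Phi_u$ has at most $s^d$ variables. To see this, take a model of $\Phi_u$ and keep one satisfied term from each satisfied group. This preserves the right side of (3), so the bound follows by induction.

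**Example 6.3.** Let $h_0,\ldots,h_3$ be the existential closures of
$$R(x)S_1(x,y),\quad S_1(x,y)S_2(x,y),\quad S_2(x,y)S_3(x,y),\quad S_3(x,y)T(y).$$
The lineage of $Q_W=(h_0\vee h_2)\wedge(h_0\vee h_3)\wedge(h_1\vee h_3)$ requires decision-DNNFs of exponential size [Beame et al., 2014]. Write $g_{02}$ for the polynomial of the lineage of $h_0\vee h_2$, and so on. By inclusion–exclusion, the polynomial of the lineage of $Q_W$ is
$$g_{02}+g_{03}+g_{13}-g_{023}-g_{013},$$
because the two occurrences of the #P-hard polynomial $g_{0123}$ cancel. Each of the five remaining formulas is a variable-disjoint disjunction of simpler ones. This identity is the root of a plan. Our algorithm must find such identities without knowing which variable stands for which tuple.

We use the dichotomy theorem in the following form.

**Theorem 6.4** [Dalvi and Suciu, 2012]**.** *Every UCQ is #P-hard or safe. For a safe query there is a constant $c$ such that, on every database, the probability of the lineage is given by a recursion of depth at most $c$. Its subproblems are lineages of UCQs, and its base cases are single tuples and constants. Each step is valid for all probabilities, and is one of the following:*

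* *a disjunction of variable-disjoint formulas;*
* *a conjunction of two variable-disjoint formulas;*
* *an integer linear combination of at most $c$ probabilities.*

Each of these steps has the form (3). A disjunction needs one group. A conjunction gives $g_1+g_2-g_1g_2$. A linear combination needs one group for each summand, plus an empty group for the constant. So for each safe query there are $s$ and $d$ such that all its lineages have $(s,d)$-plans.

Theorem 6.1 therefore follows from a purely propositional statement.

**Theorem 6.5.** *There is a deterministic algorithm that outputs a plan for any given monotone DNF formula. For all $s,d$ there is a constant $K$ such that, on formulas having an $(s,d)$-plan, it runs in polynomial time and outputs a $(K,K)$-plan of size $O(n)$.*

### 6.2 Finding a Plan

The difficulty is to guess the products in (3). We show that they can be chosen from a list of polynomial length, built from the values of $\Phi$.

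For a multilinear polynomial $h$ and a set $W$ of variables, write $T\equiv_{h,W}T'$ if
$$T\cap W=T'\cap W\quad\text{and}\quad h((T\setminus W)\cup P)=h((T'\setminus W)\cup P)\ \text{ for all }P\subseteq W.$$
We say that $f$ is *$(W,\ell)$-determined by $h$* if $f(T)=f(T')$ whenever $T\equiv_{h,W}T'$ and $|T|,|T'|\le\ell$. Enlarging $W$ preserves this property. The property also composes:

> (∗) If $f$ is $(W_1,\ell+|W_2|)$-determined by $h$, and $f'$ is $(W_2,\ell)$-determined by $f$, then $f'$ is $(W_1\cup W_2,\ell)$-determined by $h$.

Indeed, suppose $T\equiv_{h,W_1\cup W_2}T'$ and $|T|,|T'|\le\ell$. For each $P\subseteq W_2$, the sets $(T\setminus W_2)\cup P$ and $(T'\setminus W_2)\cup P$ are $\equiv_{h,W_1}$-equivalent and have size at most $\ell+|W_2|$. So $f$ agrees on them, which gives $T\equiv_{f,W_2}T'$.

Fix $s,d\ge1$ and let $k=s^d$. Call a formula *shallow* if it is a variable-disjoint disjunction of formulas with $(s,d-1)$-plans. Restrictions of shallow formulas are shallow, and their terms have at most $k$ variables.

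**Lemma 6.6.** *There is a constant $K$, depending only on $s$ and $d$, with the following property. If $\Phi$ has an $(s,d)$-plan, then for some set $W$ of at most $K$ variables, $g_\Phi$ is a linear combination of at most $K$ polynomials $g_\Theta$, where each $\Theta$ is shallow and each $g_\Theta$ is $(W,k)$-determined by $g_\Phi$.*

We prove the lemma in Section 6.3.

*Proof of Theorem 6.5.* Define $\mathrm{Search}(\Phi,K,e)$ as follows.

1. Remove subsumed terms from $\Phi$. If at most one variable remains, return an atomic plan. Otherwise, fail if $e=0$ or if some term has more than $K$ variables.
2. For every $W$ with $|W|\le K$, every $k'\le K$, and every union $\mathcal U$ of classes of $\equiv_{g_\Phi,W}$, form the *candidate*
$$\Theta=\bigvee_{T\in\mathcal U,\ |T|\le k'}\ \bigwedge_{i\in T}X_i .$$
Discard it if it is identically true.
3. Remove subsumed terms from each candidate and split it into connected components. Run $\mathrm{Search}(\cdot,K,e-1)$ on each component. Keep the candidates for which all these calls succeed.
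4. For every choice of at most $K$ kept candidates, try to solve the linear equations $g_\Phi(T)=\sum_jc_j\,g_{\Theta_j}(T)$, taken over all $|T|\le K(K+1)$. If some system has a solution, return the corresponding plan. Otherwise fail.

Any plan returned is correct. Given an arbitrary assignment, keep one satisfied term from each satisfied formula among $\Phi$ and the $\Theta_j$. This leaves at most $K(K+1)$ true variables and changes none of their values. So the equations in step 4 imply the identity on all assignments.

The relation $\equiv_{g_\Phi,W}$ has at most $2^{K+2^K}$ classes. For fixed $K$ there are thus $O(n^K)$ candidates, and $\mathrm{Search}(\Phi,K,K)$ takes polynomial time. In its output every variable lies in a bounded number of scopes, and every node below the root has a nonempty scope. The output therefore has size $O(n)$.

Now let $K$ be at least $d$, $s^d$, and the constants of Lemma 6.6 for all depths up to $d$. We show by induction on $d$ that $\mathrm{Search}(\Phi,K,e)$ succeeds whenever $\Phi$ has an $(s,d)$-plan and $e\ge d$. The case $d=0$ is step 1.

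For $d\ge1$, consider a formula $\Theta$ from Lemma 6.6 with $g_\Theta\neq0$. It is a candidate: take $k'=k$, and let $\mathcal U$ consist of the classes that contain a model of $\Theta$ of size at most $k$. Each of its connected components is a restriction of a formula with an $(s,d-1)$-plan. So $\Theta$ is kept in step 3, and step 4 succeeds.

The algorithm runs $\mathrm{Search}(\Phi,K,K)$ for $K=1,2,\ldots$ until it succeeds. It halts on every input, because the expansion
$$g=g[x=1]+(1-x)\,g[x=0]-(1-x)\,g[x=1]$$
gives every formula a $(3,n)$-plan. □

### 6.3 Proof of Lemma 6.6

We need a statement that is closed under the operations used in the proof. A *state* consists of a forest of $(s,d-1)$-plans, a shallow formula $\Psi_0$ on variables outside all its scopes, and a polynomial
$$h=g_{\Psi_0}\sum_{j=1}^mc_j\Pi_j,\qquad \Pi_j=\prod_{v\in C_j}g_{\Phi_v}.$$
Here each $C_j$ is a set of roots with pairwise disjoint scopes, and different sets $C_j$ may share roots. The *load* of the state is the largest number of scopes in the forest that contain one variable.

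**Claim.** *There is a nondecreasing function $K(r,m,\ell)$ such that, in any state with load at most $r$ and at most $m$ products, $h$ is a linear combination of at most $K(r,m,\ell)$ polynomials $g_\Theta$. Each $\Theta$ is a shallow formula on the variables of the state, and each $g_\Theta$ is $(W,\ell)$-determined by $h$, for a common set $W$ of size at most $K(r,m,\ell)$.*

The lemma follows by taking the subtrees below the root of the plan as the forest, with $\Psi_0=\texttt{false}$ and $\ell=k$. If the root is atomic, the lemma is trivial.

We prove the claim by induction on $r$, and for fixed $r$ by induction on $m$, for all $\ell$ at once. If $r=0$ or $m\le1$, then $h$ is zero or a nonzero multiple of a single $g_\Theta$ with $\Theta$ shallow, and $W=\emptyset$ suffices.

Otherwise, discard the products that are zero and the trees whose roots occur in no product. Each $\Pi_j$ now has constant term 1, and equals $g_{\Psi_j}$ for $\Psi_j=\bigvee_{v\in C_j}\Phi_v$. Call a term *common* if it is a term of every $\Psi_j$, and *special* if it is a term of some but not all. A variable is special if it occurs in a special term.

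Let $Y$ be a maximal set of special variables, no two of which lie in the scope of the same root. Put
$$K'=K(r,m-1,\ell),\qquad \ell'=\ell+K',\qquad t=2^m\,m\,(2r\ell'+1).$$
If $Y$ is large we split the sum into two shorter sums. If $Y$ is small we reduce the load.

**Case 1: $|Y|\ge t$.** Keep $t$ elements of $Y$, and for each of them choose a special term $T_y$ containing $y$. Let $W_1=\bigcup_yT_y$, so $|W_1|\le kt$.

For $T$ disjoint from $W_1$, let $f^T$ be the polynomial on $W_1$ obtained from $f$ by setting the variables of $T$ to 1 and all other variables outside $W_1$ to 0. Define the rational functions
$$\lambda_{j,y}=\frac{\partial_y\Pi_j^{\emptyset}}{\Pi_j^{\emptyset}} .$$

*For each $y$, these functions are not all equal.* Let $T_y$ be a term of $\Psi_i$ but not of $\Psi_j$, and suppose that $\lambda_{i,y}=\lambda_{j,y}$. Set all variables outside $T_y$ to 0. Then $\Pi_i$ becomes $1-x_{T_y}$, and $\Pi_j$ becomes a multilinear polynomial $\pi$ with constant term 1. Their logarithmic derivatives in $x_y$ agree, so their ratio does not depend on $x_y$. This gives
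$$\pi=(1-x_{T_y})\cdot\pi[x_y=0].$$
As $\pi$ is multilinear, the second factor contains no variable of $T_y$, so it equals 1. Then $T_y$ is a term of $\Psi_j$, a contradiction.

Thus $\{j:\lambda_{j,y}=\lambda_{1,y}\}$ is a nonempty proper subset of $[m]$. At least $m(2r\ell'+1)$ of the variables $y$ give the same subset $J$. Form $2r\ell'+1$ disjoint *batches* of $m$ such variables each, and let
$$h_J=g_{\Psi_0}\sum_{j\in J}c_j\Pi_j.$$

*The polynomial $h_J$ is $(W_1,\ell')$-determined by $h$.* Call a batch *clean* for $T$ if no root scope meets both the batch and $T$. Distinct variables of a batch never lie in the same factor of $\Pi_j$. If the batch is clean, the factors that contain them do not involve $T$. Hence, for every subset $I$ of a clean batch,
$$\partial_I\Pi_j^T=\Pi_j^T\prod_{y\in I}\lambda_{j,y}.\tag{4}$$
Pick distinct variables $y_i$ in the batch, one for each $i\notin J$. Using new indeterminates $z_y$, expand
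$$\prod_{i\notin J}\frac{z_{y_i}-\lambda_{i,y_i}}{\lambda_{1,y_i}-\lambda_{i,y_i}}=\sum_I\alpha_I\prod_{y\in I}z_y .$$
The coefficients $\alpha_I$ do not depend on $T$. Under the substitution $z_y=\lambda_{j,y}$, the left side is 1 if $j\in J$ and 0 otherwise. Together with (4), this gives
$$h_J^T=\sum_I\alpha_I\,\partial_Ih^T.\tag{5}$$

Now take two $\equiv_{h,W_1}$-equivalent sets of size at most $\ell'$, and let $T,T'$ be their parts outside $W_1$. Then $h^T=h^{T'}$. The set $T\cup T'$ meets at most $2r\ell'$ root scopes, and each of these contains at most one element of $Y$. So some batch is clean for both $T$ and $T'$, and (5) gives $h_J^T=h_J^{T'}$. The two sets agree inside $W_1$, so $h_J$ has the same value on them.

It follows that $h-h_J$ is also $(W_1,\ell')$-determined by $h$. Both $h_J$ and $h-h_J$ come from states with at most $m-1$ products. Apply the induction hypothesis to each, and then apply (∗). We obtain at most $2K'$ summands and a set $W$ of size at most $kt+2K'$.

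**Case 2: $|Y|<t$.** Let $R$ be the set of roots whose scopes meet $Y$, so $|R|\le rt$. By maximality, every special variable lies in the scope of a root in $R$. Let $V'$ be the smallest set that contains the special variables and contains every common term that it meets.

*The scopes of the roots in $R$ cover $V'$.* Each $u\in R$ belongs to some $C_j$. A common term is a term of $\Psi_j$, so it lies inside a single scope of $C_j$. If it meets $V_u$, it is therefore contained in $V_u$. So the closure defining $V'$ never leaves these scopes.

Every term of every $\Psi_j$ is either contained in $V'$ or disjoint from it. The terms disjoint from $V'$ are common. Their disjunction $\Psi_c$ is a restriction of $\Psi_1$, and hence is shallow. We have
$$\Pi_j=g_{\Psi_c}\cdot\Pi_j[x_i=0\text{ for }i\notin V'].$$
Replace $\Psi_0$ by $\Psi_0\vee\Psi_c$, and restrict the forest to $V'$ by setting its other variables to 0. This does not change $h$.

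Next, delete each non-atomic root in $R$, making its children roots, and expand every product by (3). There are now at most $ms^{rt}$ products. Let $Z$ be the set of variables in the scopes of the atomic roots in $R$, so $|Z|\le rt$. Every variable of $V'\setminus Z$ has lost a scope. Hence, for each assignment $\theta$ to $Z$, the polynomial $h[\theta]$ comes from a state of load at most $r-1$ that does not involve $Z$.

Put $K''=K(r-1,ms^{rt},\ell)$. By induction, each $h[\theta]$ is a combination of at most $K''$ polynomials $g_\Theta$, with $\Theta$ shallow, that are $(W_\theta,\ell)$-determined by $h[\theta]$.

Expand $h$ over the assignments to $Z$, writing $x_i$ as $1-(1-x_i)$. This expresses $h$ as a combination of at most $4^{rt}K''$ polynomials
$$g_\Theta\prod_{i\in Z'}(1-x_i),\qquad Z'\subseteq Z.$$
Each is the polynomial of the shallow formula $\Theta\vee\bigvee_{i\in Z'}X_i$.

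Let $W=Z\cup\bigcup_\theta W_\theta$, which has size at most $rt+2^{rt}K''$. If $T\equiv_{h,W}T'$, then $T\cap Z=T'\cap Z$, and $T\setminus Z\equiv_{h[\theta],W_\theta}T'\setminus Z$ for every $\theta$. So all these polynomials are $(W,\ell)$-determined by $h$.

Taking $K(r,m,\ell)$ large enough for both cases, and nondecreasing, proves the claim. This completes the proofs of Lemma 6.6 and Theorem 6.1. □

## 7 Conclusions and Open Problems

The models of a monotone formula can be counted in time quasipolynomial in its length and in the size of its best structured representation, without finding that representation. The lineage of a safe query contains enough information to recover a linear-size evaluation plan in polynomial time. The known exponential gap between grounded and lifted inference on UCQs is therefore due to the restricted representations that existing counters build.

Several questions remain. Theorem 3.2 does not cover FBDDs or decision-DNNFs that follow no single vtree. Is there a counter for monotone $k$-DNF formulas that is quasipolynomial in the size of the smallest decision-DNNF? Can the bound $n^{O(\log w)}$ be made polynomial in $n$ and $w$, or be achieved deterministically? Finally, the exponent in Theorem 6.1 comes from a nested recursion and is far too large for practical use. Can it be made independent of the query?

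## References

[Agrawal et al., 2013] Agrawal, M., Saha, C., and Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. In *STOC*.

[Aho et al., 1983] Aho, A. V., Ullman, J. D., and Yannakakis, M. (1983). On notions of information transfer in VLSI circuits. In *STOC*.

[Beame et al., 2013] Beame, P., Li, J., Roy, S., and Suciu, D. (2013). Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*. arXiv:1309.6815.

[Beame et al., 2014] Beame, P., Li, J., Roy, S., and Suciu, D. (2014). Model counting of query expressions: Limitations of propositional methods. In *ICDT*. arXiv:1312.4125.

[Beimel et al., 2000] Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., and Varricchio, S. (2000). Learning functions represented as multiplicity automata. *J. ACM*, 47(3).

[Bergougnoux et al., 2023] Bergougnoux, B., Korhonen, T., and Razgon, I. (2023). New width parameters for independent set: One-sided-mim-width and neighbor-depth. arXiv:2302.10643.

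[Bergougnoux et al., 2025] Bergougnoux, B., Bonnet, É., and Duron, J. (2025). Mim-width is paraNP-complete. arXiv:2501.05638.

[Bhargava et al., 2020] Bhargava, V., Saraf, S., and Volkovich, I. (2020). Reconstruction of depth-4 multilinear circuits. In *SODA*.

[Bollig and Wegener, 1996] Bollig, B. and Wegener, I. (1996). Improving the variable ordering of OBDDs is NP-complete. *IEEE Trans. Computers*, 45(9).

[Bova et al., 2016] Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. (2016). Knowledge compilation meets communication complexity. In *IJCAI*.

[Bova and Szeider, 2017] Bova, S. and Szeider, S. (2017). Circuit treewidth, sentential decision, and query compilation. In *PODS*. arXiv:1701.04626.

[Bryant, 1986] Bryant, R. E. (1986). Graph-based algorithms for Boolean function manipulation. *IEEE Trans. Computers*, 35(8).

[Dalvi and Suciu, 2012] Dalvi, N. and Suciu, D. (2012). The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6).

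[Darwiche, 2011] Darwiche, A. (2011). SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*.

[Forbes et al., 2014] Forbes, M. A., Saptharishi, R., and Shpilka, A. (2014). Hitting sets for multilinear read-once algebraic branching programs, in any order. In *STOC*.

[Guo et al., 2019] Guo, Z., Kumar, M., Saptharishi, R., and Solomon, N. (2019). Derandomization from algebraic hardness: Treading the borders. In *FOCS*.

[Impagliazzo and Wigderson, 2001] Impagliazzo, R. and Wigderson, A. (2001). Randomness vs time: Derandomization under a uniform assumption. *J. Comput. Syst. Sci.*, 63(4).

[Karnin and Shpilka, 2009] Karnin, Z. S. and Shpilka, A. (2009). Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In *CCC*.

[Monet, 2020] Monet, M. (2020). Solving a special case of the intensional vs extensional conjecture in probabilistic databases. In *PODS*. arXiv:1912.11864.

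[Pipatsrisawat and Darwiche, 2008] Pipatsrisawat, K. and Darwiche, A. (2008). New compilation languages based on structured decomposability. In *AAAI*.

[Ramya and Shastri, 2025] Ramya, C. and Shastri, P. (2025). On the hardness of order finding and equivalence testing for ROABPs. arXiv:2509.13238.

[Sæther et al., 2015] Sæther, S. H., Telle, J. A., and Vatshelle, M. (2015). Solving #SAT and MaxSAT by dynamic programming. *JAIR*, 54.

[Sen et al., 2010] Sen, P., Deshpande, A., and Getoor, L. (2010). Read-once functions and query evaluation in probabilistic databases. *PVLDB*, 3(1).

[Sieling, 2002] Sieling, D. (2002). The nonapproximability of OBDD minimization. *Inf. Comput.*, 172(2).

[Strassen, 1973] Strassen, V. (1973). Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264.

[Wilhelm, 2026] Wilhelm, H. (2026). Refutation of the four versions of the non-cancelling intersections conjecture. arXiv:2608.27416.
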